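# Critical Clearing Boundaries Can Be Hard to Distill: A Sharp Complexity Threshold at π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical clearing time (CCT) tells an operator how long a fault may persist before the machines of a power system fall out of step. A recent learning pipeline fits the fault–clearing trajectories, extracts the CCT as their first unstable clearing time, and distills the resulting curve into a small function of fault severity. We ask whether such a small readout always exists. For lossless networks of identical overdamped machines, the answer changes when the admissible rotor-angle separation passes $\pi/2$. At or below $\pi/2$, a readout can be built in polynomial time. For every threshold in $(\pi/2,2\pi]$, including the customary $\pi$, polynomial-size readouts exist if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. In that range it is strongly NP-hard to improve by any fixed amount on guessing the midpoint of the clearing window, although every trajectory is computable to exponential accuracy in polynomial time. We also show that every continuous curve is a uniform limit of CCT boundaries. The proofs compile arbitrary circuits into swing networks with polynomially bounded parameters.

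## 1 Introduction

A faulted power system stays synchronized only if protection acts soon enough. How soon depends on the severity $\alpha$ of the fault, so each contingency comes with a curve $\alpha\mapsto\mathrm{CCT}(\alpha)$. Hao et al. (2026) approximate this curve in three stages. They train an event-structured physics-informed neural network (ES-PINN) on the trajectories, search over clearing times for the first loss of stability, and compress the results into a scalar head. The last stage looks like the easy one. Its target is a function of one variable, determined by a trajectory family that already has a compact representation.

We ask whether this impression is correct: *if the trajectories have a small representation, must the boundary have one too?* We study the question for lossless networks of identical, overdamped machines. The operating point is stable, the fault changes one mechanical input, and clearing restores it. Such systems have an energy function and no chaotic attractors. Nevertheless, the answer is no unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A network can read a problem instance from the severity and a candidate solution from the clearing time, and lose synchronism when the solution is correct. Locating the first crossing then amounts to searching all candidates.

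The paper makes four contributions. **(i)** We compile any circuit of continuous gates into a swing network whose parameters are polynomially bounded. **(ii)** For angle thresholds above $\pi/2$, we prove that CCT estimation is strongly NP-hard with the largest possible gap, and that small readouts exist exactly when $\mathrm{NP}\subseteq\mathrm{P/poly}$. **(iii)** For thresholds up to $\pi/2$, we construct readouts in polynomial time, so the threshold is sharp. **(iv)** We show that the swing equations impose no shape, such as monotonicity or convexity, on the boundary.

### 1.1 Related Work

Earlier CCT research includes analytic approximations (Roberts et al. 2015), Lyapunov lower bounds (Vu et al. 2016), and sensitivity formulas (Mishra et al. 2020). Hao et al. (2026) bound the CCT error by the physics residual, provided that the first crossing is isolated, transverse, and resolved by the clearing grid. Our results concern the cost of finding that crossing even when the residual is zero. We know of no earlier complexity lower bound for the CCT. Known hardness results for AC power flow (Lehmann et al. 2016; Bienstock and Verma 2019) concern static problems with many free variables, whereas our search is over one scalar.

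The closest result on gradient systems is due to Šíma and Orponen (2003), who simulate general computations in continuous-time symmetric Hopfield networks. They use saturated-linear units, couplings of both signs, and exponentially graded weights. We borrow the idea of grading weights to suppress back-reaction, but use only five levels. Further directionality comes from clocked amplification, the principle of the parametron (Goto 1959). This keeps all numbers polynomial, so single trajectories remain easy to compute.

Bournez, Cohen, and Wurm (2026) prove NP-completeness of bounded-time reachability for iterated narrow neural networks and discretized neural ODEs. There the nonlinearity and the directed wiring are available by design. Here they must be obtained from reciprocal sinusoidal lines.

We also use several standard devices: digit encodings with gaps (Siegelmann and Sontag 1995), covering arguments (Zgliczyński and Gidea 2004), a saddle-node trigger (Ermentrout and Kopell 1986), and the first-order limit of the swing equations (Dörfler and Bullo 2012). The positive result rests on the order preservation of overdamped networks (Baesens and MacKay 2004).

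## 2 Problem Setup

Time is measured from fault application. Throughout, we fix rationals $0<t_-<t_+<T$ and $0<\alpha_-<\alpha_+$. The severity lies in $\mathcal A=[\alpha_-,\alpha_+]$ and the clearing time in $\mathcal T=[t_-,t_+]$. For $n_g$ identical machines and purely inductive transfer admittances, the reduced swing equations, divided by the common damping, are

$$
M\ddot\delta_i+\dot\delta_i=P_i-\sum_jK_{ij}\sin(\delta_i-\delta_j)+P_{\rm f}\,\alpha\,\mathbf 1_{t<t_c}\mathbf 1_{i=i_{\rm f}},
\qquad \delta(0)=\delta^0,\quad \dot\delta(0)=0. \tag{1}
$$

Here $M,P_{\rm f}>0$ and $K_{ij}=K_{ji}\ge0$. The net injections are $P_i=\sum_jK_{ij}\sin(\delta_i^0-\delta_j^0)$, so $\delta^0$ is an equilibrium. We require $P_{i_{\rm f}}>0$. This is the mechanical contingency with restoration of Hao et al. (2026), with $s_{\rm mech}=P_{\rm f}/P_{i_{\rm f}}$.

A contingency is **admissible** if it satisfies two conditions. First, it is overdamped: $4M\sum_jK_{ij}\le1$ for all $i$. Second,

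$$
\sum_{i<j}K_{ij}\cos(\delta^0_i-\delta^0_j)(y_i-y_j)^2>0\quad\text{for all nonconstant }y, \tag{2}
$$

so the operating point is exponentially stable up to a common rotation. The data $M$, $P_{\rm f}$, $K_{ij}$, and $\tan(\delta_i^0/2)$ are rational, with $|\delta_i^0|<\pi$. The **size** $N$ is $n_g$ plus the largest absolute value of a numerator or denominator in the data. Numbers are thus counted in unary, and NP-hardness means strong NP-hardness.

The peak separation and the first-crossing CCT at angle threshold $\Delta$ are

$$
\Theta(\alpha,t_c)=\max_{t\in[0,T]}\max_{i,j}|\delta_i(t)-\delta_j(t)|,
\qquad
\mathrm{CCT}_\Delta(\alpha)=\min\{t_c\in\mathcal T:\Theta(\alpha,t_c)\ge\Delta\}.
$$

If the set is empty, the CCT is right-censored at $t_+$. This agrees with the finite-horizon hard CCT of Hao et al. (2026).

To exclude difficulties caused by trajectories that merely graze the threshold, we allow both an angle tolerance and a time tolerance. A number $\hat t$ is a **$(\gamma,\tau)$-estimate** at $\alpha$ if

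$$
\mathrm{CCT}_{\Delta-\gamma}(\alpha)-\tau\le\hat t\le\mathrm{CCT}_\Delta(\alpha)+\tau .
$$

A **$(\gamma,\tau)$-readout** is a Boolean circuit that reads a chosen number of leading binary digits of $\alpha$ and returns such an estimate, for every $\alpha\in\mathcal A$. A neural head with polynomially many weights and standard activations, evaluated with polynomially many bits, is a circuit of polynomial size. We place no limit on the cost of training it.

## 3 Event-Structured Circuits in Swing Networks

Let $\bar\alpha$ and $\bar t_c$ be the images of $\alpha$ and $t_c$ under the increasing affine maps from $\mathcal A$ and $\mathcal T$ onto $[-1,1]$. Let $\mathcal G$ be a finite set of continuous gates $[-1,1]^2\to[-1,1]$. A gate may ignore an argument.

An **event circuit** is a list of $n$ nodes. The first node is the severity input, and one later node is the clearing input. Every other node applies a gate to earlier nodes. The nodes that precede the clearing input are called **fault-on nodes**.

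**Proposition 1 (Circuit-to-network compilation).** *Fix $\mathcal G$, $\eta\in(0,1)$, and $\Delta_0\in(\pi/2,\pi)$. From an event circuit with $n$ nodes, one can construct in polynomial time an admissible contingency of size $\mathrm{poly}(n)$ for which there are functions $v_1,\dots,v_n:\mathcal A\times\mathcal T\to[-1,1]$ with the following properties.*

1. *Each $v_k$ is within $\eta$ of $\bar\alpha$, of $\bar t_c$, or of $g(v_i,v_j)$, as prescribed by node $k$.*
2. *The values of fault-on nodes do not depend on $t_c$.*
3. *Each $v_k$ is $2^{\mathrm{poly}(n)}$-Lipschitz and can be evaluated at rational arguments to within $1/100$ in polynomial time.*
4. *If $v_n\le0$, then $\Theta<\Delta_0$. If $v_n\ge1/2$, then $\Theta>2\pi$.*

Appendix A proves this in four stages. A quadratic differential system first evaluates the gates one at a time, holding each register near zero until its turn and then amplifying it. A rescaling turns this system into the gradient flow of a cubic polynomial. Three groups of machines, operating at angles $0$, $\theta/2$, and $\theta$ with $\theta>\pi/2$, realize that flow in their small deviations. Finally, two weakly attached machines convert a positive output into a large angle separation.

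Property 2 comes from the non-anticipativity that ES-PINN builds into its architecture, and it is essential here. Extracting many digits from $\alpha$ amplifies errors exponentially, so even weak interference from $t_c$ could change them. We therefore extract them before the earliest possible clearing time.

## 4 Boundary Complexity and Distillation

For every admissible contingency, the state at $(t,\alpha,t_c)$ can be computed to within $2^{-k}$ in time polynomial in $N$, $k$, and the length of the arguments (Lemma B.1). The trajectory family therefore always has small circuits. The boundary behaves differently.

**Theorem 1 (Sharp threshold for distillation).** *Fix $\Delta\in(0,2\pi]$ and $\gamma>0$.*

*(a) If $\Delta\le\pi/2$, a $(\gamma,0)$-readout for any admissible contingency can be constructed in time $\mathrm{poly}(N)$.*

*(b) Suppose that $\Delta>\pi/2$, $\gamma<\Delta-\pi/2$, and $0\le\tau<(t_+-t_-)/2$. Then computing a $(\gamma,\tau)$-estimate for a given admissible contingency is NP-hard, even at the fixed severity $\alpha_-$. Moreover, all admissible contingencies have $(\gamma,\tau)$-readouts of size $\mathrm{poly}(N)$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

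The range of $\tau$ is optimal, because the midpoint of $\mathcal T$ is always an estimate with $\tau=(t_+-t_-)/2$. The inclusion $\mathrm{NP}\subseteq\mathrm{P/poly}$ would collapse the polynomial hierarchy (Karp and Lipton 1980).

The lower bounds follow from the next statement. It shows that the difficult severities are uncensored and lie in intervals on which the boundary is nearly constant. Excusing a readout at censored points or at large jumps therefore does not help.

**Theorem 2 (Boundaries that decide satisfiability).** *Fix $\Delta_0\in(\pi/2,\pi)$ and a rational $\tau_0\in(0,(t_+-t_-)/2)$. From a Boolean circuit $\mathcal B(a,b)$, one can construct an admissible contingency of polynomial size in polynomial time. From $\mathcal B$ and $a$, one can compute a rational $\alpha_a\in\mathcal A$ in polynomial time. For all $\Delta\in[\Delta_0,2\pi]$ and all $\alpha\in\mathcal A$ within $2^{-\mathrm{poly}(|\mathcal B|)}$ of $\alpha_a$,*

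$$
\mathrm{CCT}_\Delta(\alpha)\in
\begin{cases}
(t_-,\,t_-+\tau_0] & \text{if }\mathcal B(a,b)\text{ is true for some }b,\\
[t_+-\tau_0,\,t_+) & \text{otherwise.}
\end{cases}
$$

The same compiler determines which stability maps can occur.

**Theorem 3 (Universality of stability maps).** *Let $\Delta_0\in(\pi/2,\pi)$, and let $\mathcal S$ and $\mathcal U$ be disjoint compact subsets of $\mathcal A\times\mathcal T$. Some admissible contingency has $\Theta<\Delta_0$ on $\mathcal S$ and $\Theta>2\pi$ on $\mathcal U$. Consequently, for each $\Delta\in(\pi/2,2\pi]$, every continuous function $\mathcal A\to\mathcal T$ is a uniform limit of boundaries $\mathrm{CCT}_\Delta$ of admissible contingencies.*

In particular, a more severe fault can have a longer CCT, and any finite number of re-stabilized windows can occur. Appendix B proves all three theorems.

## 5 Conclusion

An accurate and compact trajectory surrogate does not guarantee a compact stability boundary. For overdamped lossless networks, a polynomial sweep and a lookup table suffice when the angle threshold is at most $\pi/2$. Above that threshold, no architecture provides polynomial-size readouts for all contingencies unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A general guarantee for a distilled head must therefore use assumptions beyond the swing equations, stability of the operating point, and small residuals.

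These are worst-case statements about the finite-horizon CCT. They do not bound the mean error over severities or describe the motion after time $T$. The constructed networks are large and have lines operating at and beyond quadrature, so they do not conflict with good performance on IEEE benchmarks. Average-case hardness and the underdamped case with $\Delta\le\pi/2$ remain open.

## Appendix A: Proof of the Compilation Proposition

**Conventions.** Constants, including those in $O(\cdot)$, depend only on $\mathcal A,\mathcal T,T,\mathcal G,\eta,\Delta_0$. We choose the small parameters

$$
d,\quad \kappa,\quad \iota,\quad \varpi,\quad 1/L,\quad \varepsilon,\quad M
$$

in this order, each as the reciprocal of an integer. When a parameter is being chosen, "poly" denotes a fixed polynomial in $n$ and the reciprocals of the earlier parameters. Each parameter only needs to be smaller than some $1/\mathrm{poly}$. There are seven of them, so all can be taken inverse-polynomial in $n$.

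A **$\nu$-solution** of a differential system is an absolutely continuous function that has the stated initial value and satisfies each scalar equation almost everywhere up to an error of at most $\nu$.

**Reduction to quadratic steps.** By the Weierstrass theorem, each gate is within $\eta/2$ of a rational polynomial that maps its domain into $[-1+\eta/4,1-\eta/4]$. The same holds for the maps $\alpha\mapsto\bar\alpha$ and $(\alpha,\alpha t_c)\mapsto\bar t_c$ on their compact domains. Each of these finitely many polynomials is evaluated by a fixed block of steps of degree at most two. Concatenating one block per node gives a program

$$
x_j:=f_j(u,h,x_1,\dots,x_{j-1}),\qquad j=1,\dots,m,\qquad m=O(n).
$$

The variable $h$ stands for the constant $1$, so we may assume $f_j(0)=0$. The variable $u$ stands for $\alpha\min(t,t_c)$, and only two steps read it. They are $f_1=2u/t_-$, which opens the block of the severity input, and $f_{j_*}=u$, which opens the block of the clearing input. Up to renaming variables, the $f_j$ come from a fixed finite list.

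Step $j$ will finish at time

$$
t_j=t_-/2+4d(j-1)\quad(j<j_*),\qquad t_j=t_++4dj\quad(j\ge j_*).
$$

Take $d$ of order $1/m$ and small enough that $t_1-3d\ge t_-/4$, $t_{j_*-1}<t_-$, and $t_m\le(t_++T)/2$. Given numbers $X_1,\dots,X_{j-1}$, put

$$
f_j^*=f_j\big(\alpha\min(t_j,t_c),1,X_1,\dots,X_{j-1}\big).
$$

Then $f_1^*=\alpha$ and $f_{j_*}^*=\alpha t_c$. Call $X_1,\dots,X_k$ **consistent** if $|X_j-f_j^*|\le\eta_0$ for all $j\le k$.

There are finitely many block types, each continuous in its inputs and step errors. We can therefore fix a constant $\eta_0\le1/100$ for which the step errors change the output of any block by at most $\eta/4$. Induction over the blocks gives a constant $R\ge3$ with the following property.

> **(C)** If $X_1,\dots,X_k$ are consistent, then the values among them that complete a node lie in $[-1,1]$ and satisfy property 1. If also $k<m$, then $|f_{k+1}^*|\le R-2$.

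**The clocked system.** Let $\lambda=\ell/d^2$, where the integer $\ell$ is chosen together with $\kappa$. For $b\in\{t_j,\,t_j-d:1\le j\le m\}$, consider

$$
\begin{aligned}
\dot u&=\alpha\mathbf 1_{t<t_c}-\iota^4u,\\
\dot h&=\iota^{-3}u(1-h)-\iota^4h,\\
\dot\sigma&=h-\iota^4\sigma,\\
\dot s_b&=\iota^{-3}\big[\iota^2b+(b-\sigma-\iota^2)s_b-s_b^2\big],\\
\dot x_j&=-\lambda\,(2s_{t_j-d}-s_{t_j})\,x_j+\kappa f_j+\kappa\sum_{l>j}x_l\,\partial_{x_j}f_l .
\end{aligned}\tag{3}
$$

The initial values are $u=h=\sigma=0$, $s_b=b$, and $x=0$. They form an equilibrium of the unforced system.

**Lemma A.1 (Clocked evaluation).** *For suitable $d,\ell,\kappa,\iota$, every $\iota^4$-solution of (3) on an interval $[0,T']\subseteq[0,T]$ is bounded in the maximum norm by a constant $R_0$. If $T'=T$, the values $X_j=x_j(t_j)$ are consistent, and*

$$
|x_m(t)-\mu(t)X_m|\le1/16 \tag{4}
$$

*for a function $\mu:[0,T]\to[0,1]$ that equals $1$ on $[t_m,T]$.*

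*Proof.* **The clock.** The first equation gives $u=\alpha\min(t,t_c)+O(\iota^4)$. The function $1-h$ obeys a linear equation with forcing $O(\iota^4)$ and decay rate at least $\iota^{-3}\alpha_-\min(t,t_-)-O(\iota)$. Hence $|1-h|=O(e^{-c\,t^2/\iota^3}+\iota^4)$ for a constant $c>0$. It follows that $\sigma=t+O(\iota)$ and $\dot\sigma=O(1)$, and that $h=1+O(\iota)$ for $t\ge t_-/4$.

**The ramps.** The right side of the equation for $s_b$ is $-\iota^{-3}(s_b-s^+)(s_b-s^-)$, where

$$
s^\pm=\tfrac12\Big(\beta\pm\sqrt{\beta^2+4\iota^2b}\Big),\qquad \beta=b-\sigma-\iota^2 .
$$

We have $s^+(0)=b$, $s^+-s^-\ge2\iota\sqrt b$, and $|\dot s^+|\le|\dot\sigma|=O(1)$. When $|s_b-s^+|=\iota\sqrt b$, the right side points toward $s^+$ and has magnitude at least $b/\iota$. For small $\iota$, this keeps $|s_b-s^+|\le\iota\sqrt b$. Write $(z)_+=\max(z,0)$. Since $|s^+-(\beta)_+|\le\iota\sqrt b$, we obtain $s_b=(b-t)_++O(\iota)$.

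**The amplifier.** Define, for all real $t$,

$$
k_j(t)=\lambda\big[2(t_j-d-t)_+-(t_j-t)_+\big],\qquad
\Phi_j(t,t')=e^{-\int_{t'}^tk_j},\qquad
G_j(t)=\int_{-\infty}^t\Phi_j(t,t')\,dt' .
$$

For $t\le t_j-d$ we have $k_j(t)=\lambda(t_j-2d-t)$. On $[t_j-2d,t_j]$ the function $k_j$ is nonpositive and has integral $-\ell$. After $t_j$ it vanishes.

Put $G_0=\sqrt{\pi/(2\lambda)}$, which is at most $1$ for small $d$. Then $G_j(t)\le G_0$ for $t\le t_j-2d$, with equality at the endpoint, and $G_j$ increases on $[t_j-2d,t_j]$. The gain $G=G_j(t_j)$ does not depend on $j$ and satisfies

$$
e^\ell G_0\le G\le e^\ell(G_0+2d).
$$

On the window $I_j=[t_j-3d,t_j]$ we have $\Phi_j(t,t_j-3d)\le e^{\ell/2}$. Therefore

$$
\int_{-\infty}^{t_j-3d}\Phi_j(t,t')\,dt'\le e^{\ell/2}G_0\le e^{-\ell/2}G\qquad(t\in I_j). \tag{5}
$$

Let $1/\kappa$ be an integer in $[G,G+2]$, found by numerical quadrature. Then $1-2\kappa\le\kappa G\le1$. We require $\lambda\iota\le\kappa^2$.

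**The registers.** As long as $\|x\|_\infty\le R$,

$$
\dot x_j=-k_jx_j+\kappa F_j,\qquad
F_j=f_j+\sum_{l>j}x_l\,\partial_{x_j}f_l+O(\kappa)=O(m).
$$

Variation of constants gives

$$
x_j(t)=O(\kappa m)\quad(t\le t_j-2d),\qquad x_j(t)=X_j+O(\kappa m)\quad(t\ge t_j). \tag{6}
$$

During $I_j$, the first estimate applies to all later registers and the second to all earlier ones. So $F_j=f_j^*+O(d+\kappa m^2)$ on $I_j$. Together with (5), this yields

$$
x_j(t)=\kappa G_j(t)f_j^*+O\big(d+\kappa m^2+me^{-\ell/2}\big)\qquad(t\in I_j). \tag{7}
$$

Choose $d$ small and then $\ell=O(\log m)$ large, so that $2\kappa R$ and the errors in (6) and (7) are at most $\eta_0/2$. By induction on $j$ and property (C), we have $|f_j^*|\le R-2$, the $X_j$ are consistent, and $|x_j|\le R-1$. Hence $\|x\|_\infty$ never reaches $R$, and the estimates hold on all of $[0,T']$. For (4), take $\mu=0$ before $I_m$, $\mu=\kappa G_m$ on $[t_m-3d,t_m)$, and $\mu=1$ afterwards. ∎

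Group the variables into five levels $Z=(Z_0,\dots,Z_4)=(u,h,\sigma,s,x)$, with initial value $Z^0$. Introduce the scaled variables $\xi_l=\varpi^l(Z_l-Z_l^0)$. Let $\mathbf e_u$ and $\mathbf e_{\rm out}$ be the coordinate vectors of $u$ and $x_m$ in $\mathbb R^{3m+3}$.

**Lemma A.2 (Cubic gradient form).** *For suitable $\varpi$, there is a rational polynomial $V(\xi)$ of degree at most three with $V(0)=0$, $\nabla V(0)=0$, and $\nabla^2V(0)\succeq\frac12\iota^4I$, for which the following holds. Every $\frac12\varpi^4\iota^4$-solution of*

$$
\dot\xi=-\nabla V(\xi)+\alpha\mathbf 1_{t<t_c}\mathbf e_u,\qquad\xi(0)=0, \tag{8}
$$

*on $[0,T']\subseteq[0,T]$ corresponds to an $\iota^4$-solution $Z$ of (3). In particular, $\|\xi\|_\infty\le2R_0$.*

*Proof.* Without the fault term, (3) reads $\dot Z_l=-\nabla_{Z_l}V_l(Z_0,\dots,Z_l)$, where

$$
\begin{gathered}
V_0=\tfrac12\iota^4u^2,\qquad
V_1=\tfrac12\iota^4h^2-\iota^{-3}u\big(h-\tfrac12h^2\big),\qquad
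V_2=\tfrac12\iota^4\sigma^2-h\sigma,\\
V_3=\iota^{-3}\sum_b\big[\tfrac13s_b^3-\tfrac12(b-\sigma-\iota^2)s_b^2-\iota^2bs_b\big],\\
V_4=\tfrac12\lambda\sum_j(2s_{t_j-d}-s_{t_j})x_j^2-\kappa\sum_jx_jf_j .
\end{gathered}
$$

Subtract from each $V_l$ its affine Taylor polynomial at $Z^0$. This leaves $\nabla_{Z_l}V_l$ unchanged, because that gradient vanishes at $Z^0$. Set $V=\sum_l\varpi^{2l}V_l$. In the variables $Z$, the vector field $-\nabla V$ becomes

$$
-\nabla_{Z_l}V_l-\sum_{k>l}\varpi^{2(k-l)}\nabla_{Z_l}V_k .
$$

While $\|Z\|_\infty\le R_0+1$, the sum is at most $\varpi^2\,\mathrm{poly}\le\iota^4/2$. The error in (8) contributes at most another $\iota^4/2$. Lemma A.1 then gives $\|Z\|_\infty\le R_0$, so the bound $R_0+1$ is never reached.

In the variables $\xi$, the Hessian $\nabla^2V(0)$ differs by at most $\varpi\,\mathrm{poly}$ from the block-diagonal matrix with blocks $\nabla^2_{Z_l}V_l(Z^0)$. The first three blocks equal $\iota^4$. The fourth is diagonal with entries $\iota^{-3}(b+\iota^2)$. The fifth is within $O(\kappa m)$ of the diagonal matrix with entries $\lambda(t_j-2d)$. Every block is at least $\iota^4I$, which proves the Hessian bound for small $\varpi$. ∎

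**The main network.** Fix $\theta\in(\pi/2,\Delta_0)$ with $\tan(\theta/4)$ rational. Let $\Omega$ be the set of vectors in $\{0,\pm1\}^{3m+3}$ with at most three nonzero entries. For each $w\in\Omega$, take three machines $\mathsf a_w,\mathsf b_w,\mathsf c_w$ with label $w$ and operating angles $0,\theta/2,\theta$. Add one machine $\mathsf r$ with label $0$ and operating angle $\pi/2$.

Let $n_0$ be the number of these machines, and let $W$ be the matrix whose rows are their labels. Since $\Omega$ is invariant under signed permutations of coordinates,

$$
W^{\mathsf T}\mathbf 1=0,\qquad W^{\mathsf T}W=\rho I
$$

for a positive integer $\rho$. Write $\delta=\delta^0+\varepsilon y$, and denote the coordinates of $y$ by $a_w,b_w,c_w,r$. Decompose orthogonally $y=z\mathbf 1+W\xi+y^\perp$, so that $\xi=W^{\mathsf T}y/\rho$.

We use two translation-invariant potentials. The first is

$$
2Q(y)=(r-b_0)^2+\sum_{w}\big[(a_w-b_w)^2+(b_w-c_w)^2\big]+\sum_{w'+w''=2w}(a_{w'}+c_{w''}-2b_w)^2,
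$$

with all labels ranging over $\Omega$. It vanishes on vectors of the form $z\mathbf 1+W\xi$.

Conversely, suppose $Q(y)=0$, and shift $y$ so that $a_0=0$. Then $a_w=b_w=c_w$, $r=0$, and $a_{-w}=-a_w$. If $w$ and $w'$ have disjoint supports and $w+w'\in\Omega$, then

$$
a_{w+w'}+a_{w-w'}=2a_w,\qquad a_{w+w'}+a_{w'-w}=2a_{w'} .
$$

Adding these gives $a_{w+w'}=a_w+a_{w'}$, so $a_w$ is linear in $w$. For each coordinate, this derivation uses only $O(1)$ of the squared expressions. Applied to a general $y$, it shows that $y$ is within $O(\sqrt{Q(y)})$ of some $z\mathbf 1+W\xi$ in the maximum norm. Thus, for a constant $c>0$,

$$
Q(y)\ge c\,\|y^\perp\|_2^2/n_0 . \tag{9}
$$

The second potential is

$$
U(y)=\sum_{w\ne0}\Big[\tfrac12A_w^+(a_w-a_0)^2-\tfrac12A_w^-(a_w-c_0)^2+\tfrac13C_w(a_w-r)^3\Big].
$$

By polarization, every quadratic or cubic monomial in $\xi$ is a fixed rational combination of squares or cubes of forms $w\cdot\xi$ with $w\in\Omega$. A negative coefficient of a cube can be made positive by replacing $w$ with $-w$. We can therefore choose polynomially bounded rationals $A_w^\pm,C_w\ge0$ such that $U(W\xi)=\rho V(\xi)$.

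We now realize $LQ+U$ by lines. Use the identity

$$
(a+c-2b)^2=2(a-b)^2+2(c-b)^2-(a-c)^2
$$

to write the quadratic part as a sum of terms $\frac12k(y_i-y_j)^2$. For each term, add $k/\cos(\delta_i^0-\delta_j^0)$ to $K_{ij}$. Positive $k$ occurs only for pairs of types $\mathsf{aa},\mathsf{ab},\mathsf{bc},\mathsf{br}$, where the cosine is positive. Negative $k$ occurs only for pairs of type $\mathsf{ac}$, where the cosine is $\cos\theta<0$. All added capacities are therefore nonnegative. This is where $\theta>\pi/2$ is needed.

For each cubic term, join $\mathsf a_w$ to $\mathsf r$ with capacity $2C_w/\varepsilon$. Place the fault at $\mathsf c_{\mathbf e_u}$ and set $P_{\rm f}=\varepsilon\rho$. This machine has the largest operating angle and a line to $\mathsf b_{\mathbf e_u}$, so its injection is positive.

Below, the **first-order equations** of a network are (1) with the term $M\ddot\delta_i$ removed.

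**Lemma A.3 (Realization by identical machines).** *For suitable $L$ and all $\varepsilon\le1/\mathrm{poly}$, the main network satisfies (2). For every $\varepsilon^2$-solution of its first-order equations on $[0,T]$, the component $\xi$ is a $\frac12\varpi^4\iota^4$-solution of (8). Moreover, $\|y^\perp\|_2\le\varpi^4/100$, and $\|y\|_2\le\mathrm{poly}$ independently of $\varepsilon$.*

*Proof.* A line contributes

$$
-\frac{K_{ij}}\varepsilon\Big[\sin\big(\delta_i^0-\delta_j^0+\varepsilon(y_i-y_j)\big)-\sin(\delta_i^0-\delta_j^0)\Big]
$$

to $\dot y_i$. For a quadratic term, this is $-k(y_i-y_j)+O(\varepsilon|k|\,|y_i-y_j|^2)$. For a cubic term, the contribution to $\dot a_w$ is

$$
-2C_w\varepsilon^{-2}\big[1-\cos\varepsilon(a_w-r)\big]=-C_w(a_w-r)^2+O(\varepsilon^2C_w|a_w-r|^4),
$$

and the contribution to $\dot r$ is its negative.

Consider the solution while $\|\xi\|_\infty\le2R_0+1$, $\|y^\perp\|_2\le1$, and $|z|\le(\rho\alpha_++1)T+1$. In this region,

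$$
\dot y=-L\nabla Q(y)-\nabla U(y)+\rho\alpha\mathbf 1_{t<t_c}\mathbf e_{i_{\rm f}}
$$

up to an error of Euclidean norm $\varepsilon\,\mathrm{poly}$. This error is at most $1/L$ once $\varepsilon$ is small.

We project onto the three components. Translation invariance gives $|\dot z|\le\rho\alpha_++1$. By (9), the component $y^\perp$ decays at rate at least $cL/n_0$, and its forcing is bounded independently of $L$. Hence $\|y^\perp\|_2\le\mathrm{poly}/L$. Finally, $W^{\mathsf T}\nabla Q=0$, $W^{\mathsf T}\nabla U(W\xi)=\rho\nabla V(\xi)$, and $W^{\mathsf T}\mathbf e_{i_{\rm f}}=\mathbf e_u$. So $\xi$ satisfies (8) up to an error $\mathrm{poly}/L$. For large $L$, Lemma A.2 applies, and none of the three bounds defining the region is reached.

The lines at quadrature contribute nothing to (2), so that form is the Hessian of $LQ+U$ at $0$. It is at least

$$
\tfrac12\rho\iota^4\|\xi\|_2^2-\mathrm{poly}\cdot\|\xi\|_2\|y^\perp\|_2+(2cL/n_0-\mathrm{poly})\|y^\perp\|_2^2 .
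$$

For large $L$, this is positive unless $y$ is constant. ∎

**The detector.** Put $\chi=\varepsilon\varpi^4$, $K_0=\varepsilon^2/4$, and $\zeta=2\arctan\varepsilon^4$. Add machines $\mathsf p$ and $\mathsf q$ with operating angles $0$ and $\pi/2-\zeta$. Join $\mathsf p$ to $\mathsf a_{-\mathbf e_{\rm out}}$ and $\mathsf q$ to $\mathsf r$, each with capacity $K_0$. Join $\mathsf p$ to $\mathsf q$ with capacity

$$
K_1=\frac{K_0\chi}{8(1-\cos\zeta)} .
$$

All three lines have positive cosine at the operating point, so (2) still holds.

**Lemma A.4 (From output to loss of synchronism).** *For suitable $\varepsilon$, every $\zeta$-solution of the first-order equations of the full network on $[0,T]$ restricts to a solution covered by Lemma A.3. If $X_m\le0$, all angles stay within $(\Delta_0-\theta)/4$ of their operating values. If $X_m\ge1/2$, then $\delta_{\mathsf q}-\delta_{\mathsf p}$ reaches $9\pi/4$.*

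*Proof.* Whatever the detector does, it changes each equation of the main network by at most $2K_0$. Since $2K_0+\zeta\le\varepsilon^2$, Lemma A.3 applies.

Write $\tilde p,\tilde q,\tilde a,\tilde r$ for the angle deviations of $\mathsf p,\mathsf q,\mathsf a_{-\mathbf e_{\rm out}},\mathsf r$. By Lemma A.3, $|\tilde a|$ and $|\tilde r|$ are at most $\varepsilon\,\mathrm{poly}$, and

$$
|\tilde r-\tilde a-\chi x_m|\le\chi/50 .
$$

Let $\psi=\delta_{\mathsf q}-\delta_{\mathsf p}-\pi/2=\tilde q-\tilde p-\zeta$. The line $\mathsf{pq}$ cancels in the equation for $\tilde p+\tilde q$, so $\tilde p+\tilde q=O(K_0)$. Hence $\tilde p$ and $\tilde q$ are $O(K_0+|\psi|)$. Subtracting the two detector equations gives

$$
\dot\psi=2K_1(\cos\zeta-\cos\psi)+K_0\big[\sin\tilde r-\sin\tilde a+O(K_0+|\psi|)\big]+O(\zeta).
$$

Put $\Psi=\psi/\zeta$ and $\Gamma=K_0\chi/\zeta\ge\varpi^4/(8\varepsilon)$. Then $\Psi(0)=-1$ and

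$$
\dot\Psi=\Gamma\left[\frac{1-\cos\psi}{4(1-\cos\zeta)}-\frac14+x_m+E\right],
\qquad |E|\le\frac1{50}+\varepsilon\,\mathrm{poly}\cdot(1+|\Psi|). \tag{10}
$$

For $|\psi|\le7\pi/4$, the first term in the bracket is at least $c\Psi^2$ for a constant $c>0$. By (4), $x_m\ge-2$. For a large constant $C$ and small $\varepsilon$, the bracket is therefore positive at $\Psi=-C$. So $\Psi\ge-C$ at all times.

If $X_m\le0$, then $x_m\le1/16$ by (4), and the bracket is negative at $\Psi=0$. Thus $|\psi|\le C\zeta$, and every angle deviation is at most $\varepsilon\,\mathrm{poly}$.

If $X_m\ge1/2$, then $x_m\ge7/16$ on $[t_m,T]$. Suppose that $\psi$ never reaches $7\pi/4$. Then (10) gives $\dot\Psi\ge c'\Gamma(1+\Psi^2)$ on $[t_m,T]$ for a constant $c'>0$. So $\arctan\Psi$ increases by at least $c'\Gamma(T-t_+)/2$. For small $\varepsilon$ this exceeds $\pi$, which is impossible. ∎

**Proof of Proposition 1.** Let $F(\delta,t)$ be the right side of (1) for the full network. Both $F$ and its Lipschitz constant in $\delta$ are globally bounded by poly, independently of $M$. From $M\ddot\delta+\dot\delta=F$ and $\dot\delta(0)=0$, we get $\|\dot\delta\|_\infty\le\sup\|F\|_\infty$.

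The function $\delta^M=\delta+M\dot\delta$ starts at $\delta^0$, satisfies $\dot\delta^M=F(\delta,t)$, and differs from $\delta$ by at most $M\,\mathrm{poly}$. For small $M$, it is therefore a $\zeta$-solution of the first-order equations, and the network is overdamped. The contingency is then admissible. Every datum is a sum of polynomially many rational expressions of bounded degree in the parameters, with a common denominator of polynomial size. So $N=\mathrm{poly}(n)$.

Apply Lemmas A.1–A.4 to $\delta^M$, and set $v_k=X_j$, where register $j$ completes node $k$. Property 1 follows from (C). Each $X_j$ is an explicit linear function of $(\delta-\delta^0,\dot\delta)$ at time $t_j$, with polynomially bounded coefficients. For fault-on nodes $t_j<t_-$, which gives property 2. Property 3 follows from Lemma B.1 below. Property 4 follows from Lemma A.4, once $M$ is small enough that $\|\delta-\delta^M\|_\infty<(\Delta_0-\theta)/4<\pi/8$. ∎

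## Appendix B: Proofs of the Boundary Theorems

We need three more facts: trajectories are easy to compute, digits can be prescribed despite gate errors, and separations below $\pi/2$ prevent amplification. The first is the usual analysis of high-order Taylor integration (compare Pouly and Graça 2016). We include it because the dimension here is not fixed.

**Lemma B.1 (Polynomial-time trajectories).** *For a contingency of size $N$, the state $(\delta,\dot\delta)$ and the peak $\Theta$ are $2^{\mathrm{poly}(N)}$-Lipschitz in $(\alpha,t_c)$. At rational arguments, the state can be computed to within $2^{-k}$ in time polynomial in $N$, $k$, and the argument length. The peak can be computed to any fixed accuracy in polynomial time.*

*Proof.* Since $1/M\le N$, the real vector field has Lipschitz constant $\mathrm{poly}(N)$, and $\|\dot\delta\|_\infty\le\mathrm{poly}(N)$. Two parameter pairs give inputs that satisfy

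$$
\int_0^T\big|\alpha\mathbf 1_{t<t_c}-\alpha'\mathbf 1_{t<t_c'}\big|\,dt\le t_+|\alpha-\alpha'|+\alpha_+|t_c-t_c'|=:D. \tag{11}
$$

Gronwall's inequality gives the Lipschitz bounds.

In each phase the vector field is entire. It is bounded by some $S=\mathrm{poly}(N)$ on the complex unit polydisc around any real state within distance $1$ of the trajectory. The solution from such a state is holomorphic, and stays in that polydisc, for complex times of modulus less than $1/S$. By Cauchy's estimate, a Taylor step of degree $q$ and length at most $1/(4S)$ has error $O(2^{-q})$.

Adjoining the sines and cosines of the angle differences makes the system quadratic. Its Taylor coefficients then follow from the product recurrence for power series, with $\mathrm{poly}(N,q)$ operations and bits of precision. We take $O(ST)$ steps and place a step boundary at $t_c$. Errors are amplified by at most $2^{\mathrm{poly}(N)}$, so $q=k+\mathrm{poly}(N)$ suffices. Sampling at time spacing $1/\mathrm{poly}(N)$ gives the peak. ∎

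Let $J_{-1}=[-0.7,-0.3]$ and $J_{+1}=[0.3,0.7]$. Fix a continuous **fold gate** $\phi:[-1,1]\to[-1,1]$ that equals $-1$ within $0.1$ of the two left endpoints and $+1$ within $0.1$ of the two right endpoints.

**Lemma B.2 (Prescribing digits under gate errors).** *Let $z_1,\dots,z_k:[0,1]\to[-1,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$. Suppose that $z_1(0)\le-0.9$, $z_1(1)\ge0.9$, and $|z_{j+1}-\phi(z_j)|\le0.1$ for all $j<k$. For every $b\in\{\pm1\}^k$, there is a dyadic point $s$ with $b_jz_j(s)\ge0.29$ for all $j$. It can be found from $O(\log\Lambda)$ evaluations of $(z_1,\dots,z_k)$ to accuracy $0.01$.*

*Proof.* At each queried point, compute approximations $\hat z_j$. If $\hat z_j\in J_{b_j}$ for all $j$, stop. Otherwise take the first index $j$ that fails. Call the point *low* if $\hat z_j$ lies to the left of $J_{b_j}$, and *high* if it lies to the right. The point $0$ is low and the point $1$ is high. Bisect, keeping one endpoint of each kind.

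Suppose the search has not stopped when the interval has length at most $0.01/\Lambda$. Its low endpoint $s$ and high endpoint $s'$ satisfy $|\hat z_i(s)-\hat z_i(s')|\le0.03$ for all $i$. Let $j$ and $j'$ be their failing indices. These differ, because each $J_{\pm1}$ has length $0.4$.

If $j<j'$, then $\hat z_j(s')$ lies in $J_{b_j}$, within $0.03$ of its left endpoint. Hence $\phi(z_j(s'))=-1$ and $\hat z_{j+1}(s')\le-0.89$. This makes $s'$ low, a contradiction. If $j'<j$, the same argument at the right endpoint makes $s$ high. ∎

**Lemma B.3 (No amplification below quadrature).** *For an admissible contingency, $\bar\Theta=\min(\Theta,\pi/2)$ satisfies $|\bar\Theta(\alpha,t_c)-\bar\Theta(\alpha',t_c')|\le4P_{\rm f}D$, with $D$ as in (11).*

*Proof.* Assume $\Theta(\alpha,t_c)\le\Theta(\alpha',t_c')$. We may also assume $\Theta(\alpha,t_c)<\pi/2$, since otherwise both truncated values equal $\pi/2$. Let $y$ be the difference of the two angle trajectories, and put $w=y+2M\dot y$. Until the second trajectory first has separation $\pi/2$,

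$$
\dot y_i=\frac{w_i-y_i}{2M},\qquad
\dot w_i=\frac{y_i-w_i}{2M}+2\sum_jK_{ij}c_{ij}(t)(y_j-y_i)+2p_i(t).
$$

Here $c_{ij}\in[0,1]$ is a divided difference of the sine on $[-\pi/2,\pi/2]$, and $p$ is the difference of the fault inputs.

By the overdamping condition, this linear system has nonnegative off-diagonal entries and zero row sums. Its transition matrices are therefore stochastic, which gives $\|y\|_\infty\le2P_{\rm f}D$. Up to that first time, or up to $T$ if there is none, the separation of the second trajectory is at most $\Theta(\alpha,t_c)+4P_{\rm f}D$. ∎

**Proof of Theorem 2.** Encode bits as $\pm1$. Call a node *on* if its value is at least $0.9$, and *off* if its value is at most $-0.9$. Fix a continuous gate $\mathrm{th}$ that equals $-1$ on $[-1,0]$ and $+1$ on $[0.2,1]$. Implement AND as $\mathrm{th}(\min(\cdot,\cdot))$ and OR as $\mathrm{th}(\max(\cdot,\cdot))$. For $\eta\le0.1$, an AND node is off if either input is off, and on if both are on. The dual statements hold for OR.

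For a small constant $\eta\le0.1$, there are three unary gates of the clearing input whose nodes behave as follows. Each gate is chosen to equal $\mp1$ on the $\eta$-neighborhoods of the two normalized sets.

| Node | Off for | On for |
|---|---|---|
| enable | $t_c=t_-$ | $t_c\ge t_-+\tau_0/2$ |
| seed | $t_c=t_-+\tau_0/2$ | $t_c=t_-+\tau_0$ |
| late | $t_c\le t_+-\tau_0$ | $t_c=t_+$ |

We build the following event circuit. Its fault-on nodes are the severity input $z_1$ and its successive folds $z_2,z_3,\dots$, one node for each bit of $a$. After the clearing input come the three nodes in the table. The seed $z_1'$ and its successive folds $z_2',z_3',\dots$ give one node for each bit of $b$. The literals are $\mathrm{th}(\pm z_j)$ and $\mathrm{th}(\pm z_j')$. Push all negations in $\mathcal B$ to its inputs, which at most doubles its size, and evaluate it on these literals. The last node is

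$$
(\mathcal B\ \text{AND enable})\ \text{OR late}.
$$

Compile this circuit by Proposition 1.

By property 2, the $z_j$ depend only on $\alpha$. Apply Lemma B.2 on $\mathcal A$, using property 3. It finds in polynomial time an $\alpha_a$ with $a_jz_j(\alpha_a)\ge0.29$ for all $j$. By the Lipschitz bound, $a_jz_j(\alpha)\ge0.2$ on a neighborhood of radius $2^{-\mathrm{poly}}$. Fix $\alpha$ in this neighborhood. For every clearing time, the true literals of $a$ are on and the false ones are off.

At $t_c=t_-$ the last node is off, so $\Theta<\Delta_0$. At $t_c=t_+$ it is on, so $\Theta>2\pi$. By continuity, $t_-<\mathrm{CCT}_\Delta(\alpha)<t_+$.

Suppose $\mathcal B(a,b)$ is true for some $b$. Lemma B.2, applied on $[t_-+\tau_0/2,\,t_-+\tau_0]$, gives a clearing time at which all true literals of $b$ are on. At that time $\mathcal B$ and enable are on, so $\Theta>2\pi$. Hence $\mathrm{CCT}_\Delta(\alpha)\le t_-+\tau_0$.

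Suppose instead that $\mathcal B(a,\cdot)$ is unsatisfiable, and take any $t_c\le t_+-\tau_0$. Let $b_j$ be the sign of $z_j'$, chosen arbitrarily if $z_j'=0$. Every literal that is false under $(a,b)$ is off. By induction, so is every false gate, including the output of $\mathcal B$. The node late is also off, so $\Theta<\Delta_0$. Hence $\mathrm{CCT}_\Delta(\alpha)\ge t_+-\tau_0$. ∎

**Proof of Theorem 1.** *Upper bounds.* Let $H=\bar\Theta$ in case (a) and $H=\Theta$ in case (b). In both cases $H\le\Theta$, and $H\ge\Delta$ exactly when $\Theta\ge\Delta$.

Choose a grid on $\mathcal A\times\mathcal T$ such that $H$ varies by at most $\gamma/4$ on each cell. Let the leading digits of $\alpha$ determine its cell and a representative grid severity. By Lemma B.1, a polynomial-time test flags every grid point with $H\ge\Delta-\gamma/4$ and no grid point with $H\le\Delta-3\gamma/4$. Let $\hat t$ be the first flagged grid time at the representative severity, or $t_+$ if there is none.

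If $\Theta(\alpha,t_c)\ge\Delta$, then the last grid time not exceeding $t_c$ is flagged. So $\hat t\le\mathrm{CCT}_\Delta(\alpha)$. If $\hat t$ is flagged, then $\Theta(\alpha,\hat t)\ge\Delta-\gamma$. So $\hat t\ge\mathrm{CCT}_{\Delta-\gamma}(\alpha)$, and this also holds when $\hat t=t_+$. Thus $\hat t$ is a $(\gamma,0)$-estimate.

In case (a), Lemma B.3 allows a grid of polynomial size. Tabulating $\hat t$ gives the readout.

In case (b), Lemma B.1 allows a grid whose points have polynomially many bits. Whether a flagged time occurs before a given time is then an NP question, and binary search finds $\hat t$ with polynomially many such questions. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, replace each question by a polynomial-size circuit and hard-wire the contingency. This gives a readout of size $\mathrm{poly}(N)$.

*Lower bounds.* Apply Theorem 2 with $\pi/2<\Delta_0<\min(\Delta-\gamma,\pi)$ and $\tau_0<(t_+-t_-)/2-\tau$. Any $(\gamma,\tau)$-estimate at $\alpha_a$ lies below the midpoint of $\mathcal T$ if $\mathcal B(a,\cdot)$ is satisfiable, and above it otherwise.

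If $\mathcal B$ has no inputs $a$, the proof of Theorem 2 applies at every severity. This reduces circuit satisfiability to estimation at $\alpha_-$.

For the readout bound, let $a$ indicate which of the $O(k^3)$ possible three-literal clauses on $k$ variables are present. Let $\mathcal B(a,b)$ check that the assignment $b$ satisfies those clauses. This gives one contingency of size $\mathrm{poly}(k)$ for each $k$. Compose the polynomial-time map $a\mapsto\alpha_a$, a polynomial-size readout for this contingency, and a comparison with the midpoint. The result is a polynomial-size circuit for 3-SAT on $k$ variables, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

**Proof of Theorem 3.** Choose $\eta\le1/2$ so that the closed $\eta$-neighborhoods of $\mathcal S$ and $\mathcal U$, in the coordinates $(\bar\alpha,\bar t_c)$ and the maximum norm, are disjoint. Take a continuous gate that equals $-1$ on the first and $+1$ on the second. Apply Proposition 1 to the circuit consisting of the two inputs and this gate. Properties 1 and 4 give the first claim.

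For a continuous $\varphi:\mathcal A\to\mathcal T$ and any $\tau>0$, take $\Delta_0\le\Delta$ and

$$
\mathcal S=\{(\alpha,t_c):t_c\le\varphi(\alpha)-\tau\},\qquad
\mathcal U=\{(\alpha,t_c):t_c\ge\varphi(\alpha)+\tau\}.
$$

The resulting contingency satisfies $|\mathrm{CCT}_\Delta-\varphi|\le\tau$ on $\mathcal A$. ∎
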